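# Price Grids Make Pay-as-Bid Assortment Procurement Approximately Optimal under Log-Concave Demand

Claude

*Autonomous unpublished manuscript*

In a framework agreement, suppliers bid unit prices, an agency decides which bids enter a catalog, and consumers buy what they like best. We give a worst-case guarantee for this pay-as-bid format, relative to the optimal centralized mechanism of Saban and Weintraub (2021). We allow any number of asymmetric single-product suppliers with independent private costs, and consumers with log-concave tastes and an outside option. Our mechanism privately gives each supplier a randomly shifted grid of admissible prices and lists every bid on the grid. The grids depend on the cost distributions and use no information about demand. If costs are regular, every Bayes-Nash equilibrium yields at least $1/22$ of the optimal expected consumer surplus. For arbitrary finitely supported costs, public deterministic price lists tuned to the market also guarantee an absolute, though much smaller, fraction. Without log-concavity, no pay-as-bid mechanism guarantees any constant fraction.

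## 1 Introduction

Large organizations often buy through catalogs. In a *framework agreement*, a central agency collects bids from suppliers of differentiated products and lists some of them. Hospitals, schools and other units then order from the list. These agreements are normally *pay-as-bid*: a listed supplier receives his own bid for each unit sold, and no other money changes hands.

Saban and Weintraub (2021) characterized what an agency could achieve if it knew demand, assigned quantities itself, and made arbitrary transfers. They showed that pay-as-bid mechanisms generally fall short of this centralized optimum. They measured the gap analytically for two symmetric suppliers with two cost levels, and by simulation in other cases. Elastic demand and first-price design under quality differences were left for future work. The obstacle is that equilibrium bids are rarely tractable once suppliers are asymmetric.

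This leaves two basic questions. Can a pay-as-bid agreement secure a fixed share of the centralized optimum in general markets? How much must the agency know about demand to design one? The second question matters because a catalog may contain thousands of products.

We answer both for markets with single-product suppliers, independent costs, log-concave tastes and an outside option. The class includes logit and probit demand, with arbitrary quality differences. Our instrument is a *price grid*. Each supplier must choose his bid from a sparse set of prices, built from his own cost distribution and shifted at random. He alone observes his shift. Our results are as follows.

1. With regular costs, every equilibrium of the grid mechanism gives consumers, in expectation, at least $1/22$ of the centralized optimum (Theorem 4.1). The same mechanism works for all demand systems in the class.
2. With arbitrary finitely supported costs, there are public, deterministic price lists under which every equilibrium achieves an absolute fraction of the optimum (Theorem 4.2). These lists depend on demand, and the constant is too small to be more than qualitative.
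3. Reserve prices, and admission rules that are not randomized before bidding, give no such guarantee when demand is unknown (Proposition 5.1). Without log-concavity, no pay-as-bid mechanism gives one, even when demand is known (Proposition 5.2).

The intuition for the grid is simple. A supplier who may name any price will put it just below the point where his demand falls away. A coarse random grid makes him round that price down, and consumers keep the difference. The grid must also be fine enough not to destroy trade. It turns out that a suitable spacing can be read off the cost distribution alone.

The proof has two difficulties to overcome. First, a supplier sees his grid before bidding, so he picks whichever point happens to be best aligned with demand. We control this selection by ranking the shifts according to the bids they induce. Second, his demand is an average over rivals' random bids, and need not be log-concave. We bound it from below by a log-concave curve, using a threshold that is convex in tastes.

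**Related literature.** The closest work is Saban and Weintraub (2021) and Choi, Saban and Weintraub (2023). The latter prove that soft reserves are optimal among pay-as-bid mechanisms in stylized symmetric models, and test them numerically elsewhere. We know of no earlier constant-factor guarantee for pay-as-bid assortments with asymmetric suppliers and heterogeneous consumers.

When consumers are identical and their values are known, the problem is a single-item auction, and much better constants are available. Hartline, Hoy and Taggart (2014) show that first-price auctions with monopoly reserves are $2e/(e-1)$-approximately optimal for regular distributions. Like them, we bound all equilibria without computing any. Our threshold decomposition follows the prophet-inequality method (Samuel-Cahn 1984, Chawla et al. 2010).

With one supplier, the benchmark is that of Baron and Myerson (1982), and choosing admissible prices is a delegation problem (Alonso and Matouschek 2008, Amador and Bagwell 2022). Guo and Shmaya (2025) minimize additive regret when a monopolist's demand and cost are both unknown. Bergemann, Heumann and Morris (2025) obtain ratio guarantees in procurement using transfers. He et al. (2026) show the value of random delegation sets under minimax regret.

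Several of our tools are borrowed. Randomly shifted geometric grids appear in the consensus estimates of Goldberg and Hartline (2003). Caplin and Nalebuff (1991) derive log-concave demand from log-concave tastes. Our threshold is the conditional value-at-risk of Rockafellar and Uryasev (2000), and Step 1 of Appendix C uses the marginal-revenue accounting of Bulow and Roberts (1989).

## 2 Model

**Suppliers.** There are $n$ risk-neutral suppliers, each with one product and no capacity limit. Supplier $i$ privately knows his unit cost $\theta_i\ge0$. Costs are independent, with commonly known distributions $F_i$. Let $\underline\theta_i$ be the bottom of the support of $F_i$.

We call $F_i$ *regular* if it has a positive density $f_i$ on an interval carrying all its mass, and the virtual cost $v_i(\theta)=\theta+F_i(\theta)/f_i(\theta)$ is nondecreasing there. Each $F_i$ below is either regular or finitely supported.

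**Consumers.** There is a unit mass of consumers. A consumer with taste $\omega\in\mathbb R^d$ obtains $u_i(\omega)-p_i$ from buying product $i$ at price $p_i$, and $u_0(\omega)$ from an outside option. All these functions are integrable. He chooses one best option, with ties resolved by any measurable rule that depends on $\omega$ and the set of best options. An unlisted product has price $\infty$. Consumer surplus is measured relative to the outside option.

**Assumption 2.1 (Log-concave demand).** *The functions $u_1,\dots,u_n$ are affine and $u_0$ is convex. The distribution $\mu$ of $\omega$ is log-concave: $\mu(\lambda A+(1-\lambda)B)\ge\mu(A)^\lambda\mu(B)^{1-\lambda}$ for all convex $A,B$ and $\lambda\in(0,1)$.*

Point masses and distributions with log-concave densities are log-concave (Prékopa 1971).

**Example 2.1 (Discrete choice).** The assumption covers multinomial logit, probit with any covariance matrix, and mixed logit with normal coefficients on non-price characteristics. With a constant outside option, it also covers the vertical model and the two-supplier Hotelling model of Saban and Weintraub (2021).

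**Example 2.2 (Outside market).** Suppose every consumer must buy, but can obtain product $j$ from third parties at a fixed price $\bar p_j$. Then $u_0=\max_j(u_j-\bar p_j)$ is convex. Consumer surplus now equals the *savings* that the agreement creates.

**Auctioneer.** The auctioneer maximizes expected consumer surplus. In a *pay-as-bid mechanism*, each supplier submits one price or stays out, and a rule determines which bids are listed. A listed bid is both the price consumers pay and the supplier's compensation per unit. The rule may be random, and may be partly disclosed before bidding.

Suppliers know the demand system and play a Bayes-Nash equilibrium (BNE), possibly in mixed strategies. For a random vector $\boldsymbol b\in[0,\infty]^n$ of listed prices, independent of $\omega$, write
$$V=\max\Big\{u_0,\ \max_i\,(u_i-b_i)\Big\},\qquad CS=\mathbb E[V-u_0].$$
Let $V_{-i}$ be the same maximum with product $i$ removed. The *survival function* of a random variable $Z$ is $p\mapsto\mathbb P(Z\ge p)$.

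## 3 Centralized Procurement

A centralized auctioneer knows demand, assigns consumers to products, and makes arbitrary transfers at consumers' expense. She is constrained only by Bayesian incentive compatibility and interim individual rationality. Let $OPT$ be the largest expected consumer surplus she can obtain. It bounds the surplus of every pay-as-bid mechanism.

The following function is central to the paper:
$$\varphi_i(y)=\max_r\ F_i(r)(y-r).$$
It is the gain of a buyer with value $y$ who makes supplier $i$ an optimal take-it-or-leave-it offer. It is convex, vanishes for $y\le\underline\theta_i$, and increases strictly to infinity thereafter.

We use two standard facts (Myerson 1981; see Elkind 2007 for finite supports, where $v_i$ denotes the ironed virtual cost). First,
$$\varphi_i(y)=\mathbb E\,(y-v_i(\theta_i))^+ .\tag{1}$$
Second, any feasible mechanism that buys quantity $x_i$ from supplier $i$ pays him at least $\mathbb E[v_i(\theta_i)x_i]$ in expectation. Hence
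$$OPT\le\mathbb E\Big[\max\Big\{u_0,\ \max_i\,(u_i-v_i(\theta_i))\Big\}-u_0\Big].\tag{2}$$
For regular costs equality holds, as in Proposition 3.1 of Saban and Weintraub (2021). Replacing $v_i(\theta_i)$ by $\theta_i$ on the right gives the first-best total surplus, $FB$.

Our first lemma splits these benchmarks into single-supplier terms.

**Lemma 3.1.** *Let Assumption 2.1 hold, let $\boldsymbol b$ be any random price vector independent of $\omega$, and let $K>1$. There is a function $T(\omega)\ge u_0(\omega)$ such that, with $Z_i=u_i-T$:*

(a) *$\mathbb P(V>T\mid\omega)\le1/K$ for every $\omega$.*

(b) *$\mathbb E[T-u_0]\le K\cdot CS$.*

(c) *Each $Z_i$ has a log-concave survival function.*

(d) *$OPT\le K\cdot CS+\sum_i\mathbb E\varphi_i(Z_i)$, and $FB\le K\cdot CS+\sum_i\mathbb E(Z_i-\theta_i)^+$.*

Thus $T$ is a utility level that the catalog seldom beats, and $Z_i$ is the highest price at which product $i$ would reach it. All proofs are in the Appendix.

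## 4 First-Price Auctions with Price Grids

### 4.1 The Mechanism and Its Guarantee

**Definition 4.1 (Grid mechanism).** The auctioneer draws independent shifts $\xi_i$, uniform on $[0,1)$, and reveals $\xi_i$ to supplier $i$ only. He may stay out or bid any price in
$$G_{i,\xi_i}=\{p:\ \varphi_i(p)=4^{k+\xi_i}\text{ for some }k\in\mathbb Z\}.$$
Every such bid is listed.

**Example 4.1.** Take one supplier with cost uniform on $[0,1]$. Then $\varphi(p)=p^2/4$ on $[0,2]$, so consecutive grid prices in this range differ by a factor of two. Suppose all consumers value the product at $U\le1$ and $u_0=0$, so that $OPT=U^2/4$. An unrestricted supplier would leave consumers nothing. On the grid, he bids the highest point $b$ below $U$, provided it covers his cost. Consumers receive $\mathbb E[b(U-b)]=U^2/(8\ln2)$. This is about $72\%$ of $OPT$, whatever $U$ is.

**Theorem 4.1.** *Suppose Assumption 2.1 holds and every $F_i$ is regular. The grid mechanism has a BNE, and every BNE satisfies*
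$$CS\ \ge\ OPT/22,$$
*where the expectation defining $CS$ includes the shifts.*

The constant does not depend on the number of suppliers, their asymmetries, or the substitution patterns. The benchmark is tailored to demand and may use transfers, while the grid mechanism does neither. The proof also yields two variants.

**Corollary 4.1.** *Suppose every $F_i$ is regular, and consider any BNE of the grid mechanism.*

1. *If Assumption 2.1 holds and each distribution function $F_i$ is log-concave, then $CS\ge FB/50$.*
2. *If Assumption 2.1 holds except that $\mu$ is a mixture of $k$ log-concave distributions, then $CS\ge OPT/(5+17k)$.*

### 4.2 One Supplier Facing a Grid

Two further results lead to the theorem. The first shows that, under log-concave demand, a supplier confined to any set of prices can earn a fixed share of the surplus computed with values rounded down to that set.

**Lemma 4.1.** *Let $Z$ have a log-concave survival function $Q$. Let $G\subseteq\mathbb R$ be nonempty and let $c\in\mathbb R$. If $Z'\le Z$ is a random variable that lies in $G$ whenever $Z'>c$, then*
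$$\mathbb E(Z'-c)^+\le e\,\sup_{p\in G}\,(p-c)^+Q(p).$$

For $G=\mathbb R$, this is the known factor $e$ between surplus and monopoly profit under a monotone hazard rate (see Dhangwatnotai, Roughgarden and Yan 2015).

The second result is the main step. It turns profit opportunities into consumer surplus. The supplier's actual demand may be arbitrary, provided it lies above a multiple of a log-concave curve.

**Proposition 4.1.** *Consider one supplier with regular cost $\theta$ and the grid $G_\xi$ of Definition 4.1. Let $Y$ be integrable and independent of his type and bid, with survival function $D$. Suppose $D\ge\eta Q$, where $\eta>0$ and $Q$ is the log-concave survival function of some $Z$. If his bid $b$ maximizes $(p-\theta)D(p)$ over $G_\xi$ and staying out, then*
$$\mathbb E(Y-b)^+\ \ge\ \gamma\,\eta\ \mathbb E\varphi(Z),\qquad \gamma=\frac{9}{64\,e\ln2}>\frac1{13.4}.$$

We apply this with $Y=u_i-V_{-i}$. The left side is then supplier $i$'s marginal contribution to consumer surplus, and these contributions sum to at most $CS$.

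### 4.3 Public Price Lists and Discrete Costs

Theorem 4.1 uses private shifts and regular costs. The first-price mechanisms studied by Saban and Weintraub (2021) have public, deterministic rules, and costs in their model are discrete. A constant guarantee holds in that setting too, without any regularity.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. Suppose Assumption 2.1 holds and every $F_i$ has finite support. Then there are finite, publicly announced price lists, one per supplier, such that listing every bid from these lists gives $CS\ge c_0\cdot OPT$ in every BNE.*

The bidding game is finite, so a BNE exists. Demand is used only to choose one common shift and to truncate the lists. Our proof gives $c_0=10^{-11}$. The content of the theorem is that the ratio stays bounded as the market and the supports grow.

## 5 Limits of First-Price Implementation

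With one supplier, a rule that is not randomized before bidding is a function $\alpha(b)$, the probability that bid $b$ is listed. Fixed price lists are a special case. Such rules cannot replace the grid, and neither can random reserve prices.

**Proposition 5.1.** *In the market of Example 4.1, let consumers buy when indifferent. Fix either a rule $\alpha$, or a distribution for an announced reserve price at or below which every bid is listed. For every $\varepsilon>0$ there is a $U\in(0,1]$ at which any equilibrium has $CS\le\varepsilon\cdot OPT$.*

Some restriction on demand is also unavoidable, even if the auctioneer knows the market exactly.

**Proposition 5.2.** *There is a regular, log-concave cost distribution function $F$ with the following property. For every $\varepsilon>0$, there is a one-supplier market with cost distribution $F$, values in $[0,1]$ and $u_0=0$, in which every equilibrium of every pay-as-bid mechanism has $CS\le\varepsilon\cdot OPT$.*

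In this market, revenue rises slowly with price over many orders of magnitude. Low-cost suppliers bid low only if high bids are usually rejected, and those rejections forfeit the surplus from high-cost suppliers.

## 6 Conclusions and Extensions

Under log-concave demand and independent regular costs, a pay-as-bid agreement can secure a constant share of the centralized optimum with no information about demand. The agency never compares one supplier's bid with another's. It only limits how finely each supplier can set his price.

We do not claim that $1/22$ is tight, and an agency that knows demand may gain substantially by also restricting entry. Our results need an outside option, so they do not bound total cost when the catalog must serve everyone. They do not cover the general affine demand model of Saban and Weintraub (2021), multi-product suppliers, or collusion. These cases, and the best possible constant, are not settled here.

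# Main Appendix

## A Proof of Lemma 3.1

Define
$$T(\omega)=\min_{t\in\mathbb R}\ \big\{t+K\,\mathbb E[(V-t)^+\mid\omega]\big\}.$$
For fixed $\omega$, $V$ is bounded. The objective is therefore continuous and tends to infinity as $|t|\to\infty$, so it has a minimizer $t^*$. Since $t+K(V-t)^+\ge V\ge u_0$, we have $T\ge u_0$.

The right derivative at $t^*$ is $1-K\,\mathbb P(V>t^*\mid\omega)\ge0$, and $T\ge t^*$. This gives (a). Evaluating the objective at $t=u_0(\omega)$ gives (b).

For each price vector, $V$ is convex in $\omega$. The objective is thus jointly convex in $(t,\omega)$, so $T$ is convex and $Z_i$ is concave. The sets $S_p=\{\omega:Z_i\ge p\}$ are convex and satisfy $\lambda S_p+(1-\lambda)S_{p'}\subseteq S_{\lambda p+(1-\lambda)p'}$. Log-concavity of $\mu$ gives (c). This is its only use in the lemma.

Finally, for any numbers $c_i$,
$$\max\Big\{u_0,\max_i(u_i-c_i)\Big\}\le T+\sum_i(Z_i-c_i)^+.$$
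Take $c_i=v_i(\theta_i)$ and use (1), (2) and (b) to bound $OPT$. Take $c_i=\theta_i$ to bound $FB$. □

## B Proof of Lemma 4.1

By translation, let $c=0$. Let $R>0$ be any upper bound for $pQ(p)$ on $G$. It suffices to show $\mathbb E(Z')^+\le eR$, and we may assume $Q$ does not vanish on all of $(0,\infty)$. Because $pQ(p)$ is log-concave, $I=\{p>0:pQ(p)>R\}$ is an interval. It is disjoint from $G$.

**Case 1: $I$ is empty.** On $(0,\infty)$, the concave function $\ln Q$ lies below the convex function $\ln(R/p)$. A line separates them, so $Q(p)\le Ae^{-\lambda p}\le R/p$ for some $A,\lambda>0$. Taking $p=1/\lambda$ gives $A/\lambda\le eR$. Hence $\mathbb E(Z')^+\le\int_0^\infty Q\le eR$.

**Case 2: $I$ is nonempty.** The function $Q$ is left-continuous, decays at least exponentially, and can jump only at the top of the support of $Z$. So $I$ has endpoints $0<p_1<p_2<\infty$, with $p_1Q(p_1)=R$. Moreover, either $p_2Q(p_2)=R$, or $p_2\in I$ and $Q$ vanishes beyond $p_2$.

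Choose $A,\lambda$ so that $Ae^{-\lambda p}=R/p$ at $p_1$ and $p_2$. By log-concavity, $\mathbb P(Z'>t)\le Q(t)\le Ae^{-\lambda t}$ for $t\notin[p_1,p_2]$. For $t\in(p_1,p_2)$, the event $Z'>t$ puts $Z'$ to the right of $I$, and so has probability at most $R/p_2$. Integrating, with $x=\lambda p_1$ and $x'=\lambda p_2$, we get
$$\frac{\mathbb E(Z')^+}{R}\le\frac{e^{x}-1}{x}+1+\frac{1-x}{x'}.$$

Since $xe^{-x}=x'e^{-x'}$, the logarithmic mean of $x$ and $x'$ is $1$. Thus $x<1$ and $x+x'\ge2$. The right side is then at most
$$h(x)=\frac{e^x-1}{x}+1+\frac{1-x}{2-x}.$$
On $(0,1]$,
$$h'(x)=\int_0^1se^{xs}\,ds-\frac1{(2-x)^2}\ \ge\ e^{x-1}-\frac1{(2-x)^2}\ \ge\ 0.$$
The first inequality uses $xs\ge s+x-1$ and $\int_0^1se^s\,ds=1$. The second uses $e^q\le(1+q)^2$ for $q\in[0,1]$. Therefore $h(x)\le h(1)=e$. □

## C Proof of Proposition 4.1

For $y>\underline\theta$, let $\lfloor y\rfloor_\xi$ be the largest point of $G_\xi$ not exceeding $y$. Define $s_\xi(y)\in[0,1)$ by
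$$\varphi(\lfloor y\rfloor_\xi)=4^{-s_\xi(y)}\varphi(y).$$
For fixed $y$, the variable $s_\xi(y)$ is uniform on $[0,1)$. For $y\le\underline\theta$, set $\lfloor y\rfloor_\xi=y$ and $s_\xi(y)=0$. Put $w(s)=1-4^{-s}$, and write $v=v(\theta)$.

For any number $c>\underline\theta$, let
$$\pi_\xi(c)=\max_{p\in G_\xi}\ (p-c)^+D(p).$$
The maximum exists because the grid is locally finite above $\underline\theta$ and $pD(p)\to0$. Let $\beta_\xi(c)$ be the smallest maximizer if $\pi_\xi(c)>0$, and $\infty$ otherwise. Lowering $c$ raises profit by weakly more at lower prices, so $\beta_\xi$ is nondecreasing.

**Step 1: A formula for consumer surplus.** Fix $\xi$. The function $\pi_\xi$ is convex and tends to zero, and the quantity sold under any optimal action at cost $c$ is minus a subgradient at $c$. Hence
$$\pi_\xi(c)=\int_c^\infty D(\beta_\xi(t))\,dt.$$
Wherever $\pi_\xi$ is differentiable, all optimal actions sell the same quantity. If that quantity is positive they have the same price, and otherwise they give no surplus. Since $F$ has no atoms, we may assume $b=\beta_\xi(\theta)$.

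Let $\psi(y)=\sup\{c>\underline\theta:\beta_\xi(c)\le y\}$, with $\psi(y)=\underline\theta$ if the set is empty. For all but countably many $c$, the events $\{\beta_\xi(c)\le Y\}$ and $\{c\le\psi(Y)\}$ agree almost surely. Thus $\pi_\xi(\theta)=\mathbb E_Y(\psi(Y)-\theta)^+$. Consumer surplus is total surplus minus profit, so for almost every $\theta$,
$$\mathbb E_Y(Y-\beta_\xi(\theta))^+=\mathbb E_Y\big[(Y-\psi(Y))\,\mathbf 1\{\theta\le\psi(Y)\}\big].$$
Averaging over $\theta$ gives
$$\mathbb E[(Y-b)^+\mid\xi]=\mathbb E_Y\big[F(\psi(Y))\,(Y-\psi(Y))\big].\tag{3}$$
Since $\beta_\xi(c)>c$, we also have $\psi(y)\le\lfloor y\rfloor_\xi$ for $y>\underline\theta$.

**Step 2: Using regularity.** We claim that for $y>\underline\theta$ and $\underline\theta\le t\le y$,
$$F(t)(y-t)\ \ge\ \Big(1-\frac{\varphi(t)}{\varphi(y)}\Big)\,\mathbb E\big[(y-v)\mathbf 1\{v\le t\}\big].\tag{4}$$
For $t$ in the support, integration by parts gives $F(t)(y-t)=\mathbb E[(y-v)\mathbf 1\{\theta\le t\}]$. Let $r$ be the supremum of the costs with $v(\theta)\le y$, so that $\varphi(y)=F(r)(y-r)$.

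If $t\ge r$, then $\varphi(t)\ge F(r)(t-r)$ gives
$$F(t)(y-t)\ge F(r)(y-t)\ge\varphi(y)-\varphi(t).$$
The expectation in (4) is at most $\varphi(y)$ by (1), so (4) follows.

If $t<r$, regularity gives $y-v\ge0$ on $\{\theta\le t\}$. This event contains $\{v\le t\}$. So $F(t)(y-t)$ is at least the expectation in (4), and the claim follows again.

Apply (4) with $t=\psi(Y)$ inside (3). The prefactor is at least $w(s_\xi(Y))$, and $\beta_\xi(v)\le Y$ implies $v\le\psi(Y)$. Therefore
$$\mathbb E(Y-b)^+\ge\mathbb E\,J(v),\qquad J(c)=\mathbb E_Y\int_0^1w(s_\xi(Y))\,(Y-c)\,\mathbf 1\{\beta_\xi(c)\le Y\}\,d\xi.\tag{5}$$

**Step 3: Ranking the shifts.** Fix $c$. Order the shifts by $\beta_\xi(c)$, breaking ties by $\xi$. Let $a(\xi)$ be the Lebesgue measure of the shifts preceding $\xi$. Then $a(\xi)$ is uniform on $[0,1]$.

For each $y$, the set $S=\{\xi:\beta_\xi(c)\le y\}$ is an initial segment of this order. It therefore equals $\{a\le|S|\}$ up to a null set. Since $w$ is increasing and $s_\xi(y)$ is uniform whenever $S$ is nonempty,
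$$\int_Sw(s_\xi(y))\,d\xi\ \ge\ \int_0^{|S|}w(s)\,ds\ =\ \int_Sw(a(\xi))\,d\xi.$$
The new weight does not depend on the consumer. Also, $\mathbb E_Y[(Y-c)\mathbf 1\{\beta_\xi(c)\le Y\}]\ge\pi_\xi(c)$. Hence
$$J(c)\ \ge\ \int_0^1w(a(\xi))\,\pi_\xi(c)\,d\xi\ \ge\ \frac\eta e\ \mathbb E_Z\int_0^1w(a(\xi))\,(\lfloor Z\rfloor_\xi-c)^+\,d\xi,\tag{6}$$
where the second inequality uses $D\ge\eta Q$ and Lemma 4.1.

**Step 4: Averaging over virtual costs.** For $z>\underline\theta$, let $z_s=\varphi^{-1}(4^{-s}\varphi(z))$, so that $\lfloor z\rfloor_\xi=z_{s_\xi(z)}$. The function $w$ is increasing, $s\mapsto(z_s-c)^+$ is nonincreasing, and both $a(\xi)$ and $s_\xi(z)$ are uniform. By the Hardy–Littlewood rearrangement inequality, the integral of a product is smallest when the factors are oppositely ordered. Thus
$$\int_0^1w(a(\xi))\,(\lfloor z\rfloor_\xi-c)^+\,d\xi\ \ge\ \int_0^1w(s)\,(z_s-c)^+\,ds.$$
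The ranking no longer appears. Set $c=v$ and average. By (1), $\mathbb E(z_s-v)^+=4^{-s}\varphi(z)$. Combining this with (5) and (6),
$$\mathbb E(Y-b)^+\ \ge\ \frac\eta e\,\mathbb E\varphi(Z)\int_0^1(1-4^{-s})\,4^{-s}\,ds\ =\ \frac\eta e\cdot\frac9{64\ln2}\ \mathbb E\varphi(Z).\qquad\square$$

## D Proofs of Theorem 4.1 and Corollary 4.1

**Existence.** We use the following result of Balder (1988). A game with finitely many players, independent types and compact metric action spaces has a BNE in behavioral strategies if payoffs are bounded, measurable, and continuous in actions.

Here a type is $(\theta_i,\xi_i)$. Bids at or below cost are no better than staying out, so we omit them. Let action $m\in\{1,2,\dots,\infty\}$ mean bidding the $m$th grid point above cost, with $\infty$ meaning staying out. This action space is compact.

As $m\to\infty$, the price $p$ tends to infinity. Both $\mathbb P(u_i-u_0\ge p)$ and $p\,\mathbb P(u_i-u_0\ge p)$ then tend to zero, so all payoffs are continuous in actions. Supplier $i$'s payoff lies between $0$ and $\mathbb E(u_i-u_0)^+$. A BNE therefore exists.

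**The guarantee.** Fix a BNE and apply Lemma 3.1 to its bids. Let $Y_i=u_i-V_{-i}$, with survival function $D_i$. Because types are independent and private, $Y_i$ is independent of supplier $i$'s type and bid.

His expected sales at price $p$ equal $D_i(p)$ unless $p$ is an atom of $Y_i$. Almost surely his grid contains no such atom, so he solves the problem in Proposition 4.1. Since $V_{-i}\le V$, Lemma 3.1(a) gives
$$D_i(p)\ \ge\ \mathbb P(Z_i\ge p,\ V\le T)\ \ge\ (1-1/K)\,\mathbb P(Z_i\ge p).\tag{7}$$
By Lemma 3.1(c) and Proposition 4.1,
$$\gamma\,(1-1/K)\,\mathbb E\varphi_i(Z_i)\ \le\ \mathbb E(Y_i-b_i)^+\ =\ \mathbb E[V-V_{-i}].$$
At most one of the differences $V-V_{-i}$ is positive, and it is at most $V-u_0$. Summing over $i$ and using Lemma 3.1(d),
$$OPT\ \le\ \Big(K+\frac{13.4\,K}{K-1}\Big)\,CS.$$
For $K=5$ the factor is $21.75$. □

**Proof of Corollary 4.1.** For part 1, $y-\theta_i$ has the log-concave survival function $p\mapsto F_i(y-p)$. Lemma 4.1 with $G=\mathbb R$ gives $\mathbb E(y-\theta_i)^+\le e\,\varphi_i(y)$. Using the bound on $FB$ in Lemma 3.1(d) with $K=7$, the factor becomes $7+13.4\,e\cdot7/6<50$.

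For part 2, Lemma 3.1(a), (b) and (d) remain valid, and (c) holds within each component of the mixture. For each $i$, choose a component that contributes at least $1/k$ of $\mathbb E\varphi_i(Z_i)$. By (7), Proposition 4.1 applies to that component, with $\eta$ equal to $1-1/K$ times its weight. For $K=5$ the factor is $5+16.75k$. □

## E Proof of Theorem 4.2

We approximate $\varphi_i$ by a few well-separated lines and give each line its own geometric grid. We then show that the surplus is large on average over finitely many public shifts. We drop the index $i$ when discussing one supplier.

### E.1 Construction of the Lists

Set $r_1=y_1=\underline\theta$. Given $r_k$ and $y_k$, define
$$q_k=F(r_k),\qquad \ell_k(y)=q_k(y-r_k),\qquad a_k=(r_k+y_k)/2.$$
Let $y_{k+1}$ be the smallest $y>y_k$ with $\varphi(y)=9\ell_k(y)$. Let $r_{k+1}$ be a support point attaining the maximum in $\varphi(y_{k+1})$. If there is no such $y$, stop and set $y_{k+1}=a_{k+1}=\infty$. The first step is well defined because $\varphi=\ell_1$ just above $\underline\theta$.

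By construction, $\ell_k\le\varphi$ with equality at $y_k$, and $\varphi<9\ell_k$ on $(y_k,y_{k+1})$. We need four further properties.

- **(P1)** $q_{k+1}>9q_k$. Indeed, $\ell_{k+1}-9\ell_k$ vanishes at $y_{k+1}$ and is negative just below it. In particular, the $r_k$ increase and the construction stops.
- **(P2)** $\ell_{k+1}\ge\frac92\ell_k$ on $[a_{k+1},\infty)$. This follows from (P1) and $\ell_{k+1}(a_{k+1})=\frac92\ell_k(y_{k+1})$.
- **(P3)** $a_{k+1}>y_k\ge a_k$. The same identity gives $\varphi(a_{k+1})>\ell_k(y_k)=\varphi(y_k)$.
- **(P4)** $r_{k+1}\ge a_k$. By (P1), the inequality $\ell_{k+1}(y_k)\le\ell_k(y_k)$ gives $y_k-r_{k+1}\le(y_k-r_k)/9$.

Let $L=6720$. For $\xi\in\{0,1/L,\dots,(L-1)/L\}$, define
$$G_\xi=\bigcup_k\Big(\{r_k+2^{m+\xi}:m\in\mathbb Z\}\cap[a_k,a_{k+1})\Big).$$
For $z>\underline\theta$, let $\lfloor z\rfloor_\xi$ be the largest point of this set not exceeding $z$. Otherwise let $\lfloor z\rfloor_\xi=z$.

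**Lemma E.1.** *The function $H=\sum_k\ell_k^+$ satisfies $H(z)\le3\varphi(z)$ and $H(\lfloor z\rfloor_\xi)\ge\varphi(z)/36$.*

*Proof.* Both claims are trivial for $z\le\underline\theta$. Let $z\in[a_j,a_{j+1})$. By (P2), the lines $k\le j$ contribute at most $\frac97\varphi(z)$. Line $j+1$ contributes at most $\varphi(z)$. Later lines contribute nothing, by (P4).

For the second claim, let $z\in[y_k,y_{k+1})$ and $z'=\min\{z,a_{k+1}\}$. Then $z'\ge y_k$ by (P3), and $z'-r_k\ge(z-r_k)/2$. The interval $[(r_k+z')/2,\,z')$ lies in $[a_k,a_{k+1})$ and contains a point $p\in G_\xi$. So $\ell_k(p)\ge\ell_k(z)/4\ge\varphi(z)/36$. □

Assume $OPT>0$, since otherwise there is nothing to prove, and let $\delta=OPT/(1120n)$. The set $G_\xi$ accumulates only at $\underline\theta$ and at infinity. At both ends, $\ell_k(p)^+\,\mathbb P(u_i-u_0\ge p)$ tends to zero. Choose a finite subset $\hat G_\xi$ such that, at every omitted point and for every $k$, this quantity is at most $\delta$ divided by the number of lines. The sets $\hat G_\xi$ are the price lists.

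### E.2 The Average over Shifts

For each $\xi$, select an arbitrary BNE of the game with public lists $(\hat G_{i,\xi})_i$. Draw the common shift $\xi$ uniformly, and let $\boldsymbol b$ be the resulting bids. It suffices to show $CS\ge c_0\cdot OPT$ for this $\boldsymbol b$. Indeed, if every shift had an equilibrium below that level, selecting those equilibria would give a contradiction.

Apply Lemma 3.1 with $K=600$. Note that $Z=Z_i$ depends on $\omega$ only. Let
$$B_i=\mathbb E\varphi_i(Z_i),\qquad C_i=\mathbb E\big[\big((V-u_0)+(T-u_0)\big)\,\mathbf 1\{\text{the consumer buys from }i\}\big].$$
By Lemma 3.1(b), $\sum_iC_i\le601\,CS$.

Fix a supplier. Let $\chi(p)$ indicate that the consumer would buy from him at price $p$, given the rivals' bids. It is nonincreasing in $p$. Define
$$D_\xi(p)=\mathbb E[\chi(p)\mid\xi],\qquad A_k(\xi)=\max_{p\in\hat G_\xi}\ \ell_k(p)^+D_\xi(p).$$
Thus $A_k$ is $q_k$ times the equilibrium profit of type $r_k$.

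**Step 1: Profits are large.** If $Z>p$ and $V\le T$, then $\chi(p)=1$. So
$$\ell_k(p)^+D_\xi(p)\ \ge\ \ell_k(p)^+\,\mathbb P(Z>p)-\mathbb E\big[\ell_k(Z)^+\mathbf 1\{V>T\}\mid\xi\big].$$
Apply Lemma 4.1 to $Z-t$ with $c=r_k$, sum over $k$, use Lemma E.1, and let $t\downarrow0$. This gives
$$\sum_k\ \sup_{p\in G_\xi}\ \ell_k(p)^+\,\mathbb P(Z>p)\ \ge\ \frac{B_i}{36e}\ \ge\ \frac{B_i}{100}.$$
Since $Z\le u_i-u_0$, replacing $G_\xi$ by $\hat G_\xi$ loses at most $\delta$. By Lemma 3.1(a) and $H\le3\varphi$,
$$\mathbb E_\xi\sum_kA_k\ \ge\ \frac{B_i}{100}-\frac{3B_i}{600}-\delta\ =\ \frac{B_i}{200}-\delta.$$

**Step 2: Little profit comes from later pieces.** If $A_k>0$, let $p_k$ be the largest maximizer defining $A_k$. Call $k$ *local* if $A_k>0$ and $p_k<a_{k+1}$.

If instead $p_k\in[a_j,a_{j+1})$ with $j>k$, then (P2) gives $A_k\le(2/9)^{j-k}A_j$. The nonlocal indices therefore account for at most $2/7$ of $\sum_jA_j$, and
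$$\mathbb E_\xi\sum_{k\text{ local}}A_k\ \ge\ \frac{B_i}{280}-\delta.\tag{8}$$

**Step 3: Charging local profits to $C_i$.** Let $k$ be local. Every type $\theta\le r_k$ strictly prefers $p_k$ to staying out and to any higher price, so he bids at most $p_k$. By (P1), the types in $(r_{k-1},r_k]$ have probability at least $\frac89q_k$, where $r_0=-\infty$.

When $\chi(p_k)=1$, the number $Z-p_k$ is the difference of the nonnegative numbers $u_i-p_k-u_0$ and $T-u_0$. Its absolute value is at most their sum. Hence
$$\mathbb E_\xi\sum_{k\text{ local}}q_k\,\mathbb E\big[\chi(p_k)\,|Z-p_k|\ \big|\ \xi\big]\ \le\ \tfrac98\,C_i.\tag{9}$$

Let $N_k$ be the event that $k$ is local and $|Z-p_k|<(p_k-r_k)/(4L)$. On $N_k$ we have $p_k-r_k\le2(Z-r_k)$. So for local $k$,
$$A_k\ \le\ 4L\,q_k\,\mathbb E\big[\chi(p_k)\,|Z-p_k|\ \big|\ \xi\big]+2\,\mathbb E\big[\ell_k(Z)^+\mathbf 1_{N_k}\mid\xi\big].\tag{10}$$

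The event $N_k$ is rare. Since $r_k<p_k<a_{k+1}$, (P4) shows that $p_k=r_j+2^{m+\xi}$ for some integer $m$ and some $j\in\{k-1,k\}$. On $N_k$, the ratio $(Z-r_j)/(p_k-r_j)$ is within $1/(4L)$ of $1$. Thus $\xi$ is at distance less than $1/(2L)$ from $\log_2(Z-r_j)$ modulo one. For given $\omega$ and $j$, at most one shift has this property. Therefore $\mathbb P(N_k\mid\omega)\le2/L$.

Combining (8), (9), (10) and $H\le3\varphi$,
$$\frac{B_i}{280}-\delta\ \le\ \frac{9L}2\,C_i+\frac{12}L\,B_i\ =\ 30240\,C_i+\frac{B_i}{560}.$$
So $B_i\le560\,(30240\,C_i+\delta)$. By Lemma 3.1(d) and the choice of $\delta$,
$$OPT\ \le\ (600+560\cdot30240\cdot601)\,CS+OPT/2.$$
This gives $CS\ge10^{-11}\,OPT$. □

## F Proofs for Section 5

**Proof of Proposition 5.1.** Given a rule $\alpha$, let $\bar\alpha=\limsup_{b\downarrow0}\alpha(b)$. Choose $U\in(0,1]$ with $\alpha(U)\ge\bar\alpha-\varepsilon/4$ and $\alpha\le\bar\alpha+\varepsilon/4$ on $(0,U]$.

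Types above $U$ do not sell. A type $\theta\in(0,U)$ creates total surplus at most $(\bar\alpha+\varepsilon/4)(U-\theta)$. He earns at least $(\bar\alpha-\varepsilon/4)(U-\theta)$, because he can bid $U$. Consumers get the difference, so $CS\le\varepsilon U^2/4=\varepsilon\cdot OPT$.

Under a random reserve $R$, a supplier who sells bids $\min\{R,U\}$. Hence
$$CS=\mathbb E\big[R(U-R)\mathbf 1\{0<R<U\}\big]\le\mathbb P(0<R<U)\cdot OPT.$$
This probability tends to zero with $U$. □

**Proof of Proposition 5.2.** On $(0,1]$, let $t(p)=1+\ln(1/p)$ and $F(\theta)=t(\theta)^{-1/2}$. Then $F/f=2\theta\,t(\theta)$ is increasing, so $F$ is log-concave and regular. The function $p\sqrt{t(p)}$ is also increasing.

Fix a small $p_0>0$, and put $t_0=t(p_0)$ and $A=p_0\sqrt{t_0}$. Let the consumers' value $Y\in[p_0,1]$ have survival function
$$D(p)=\frac{A}{p\sqrt{t(p)}},\qquad p_0\le p\le1.$$

By convexity, $\varphi'(p)\ge\varphi(p)/p\ge F(p/2)/2\ge1/(3\sqrt{t(p)})$. Therefore
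$$OPT=\mathbb E\varphi(Y)\ \ge\ \int_{p_0}^1D(p)\,\varphi'(p)\,dp\ \ge\ \frac A3\ln t_0.$$

We show that every pay-as-bid mechanism has $CS\le7A$. After conditioning on what the supplier learns before bidding, the mechanism is a rule $\alpha$. A supplier who sells bids at least his cost. For $b\in[p_0,1]$,
$$\mathbb E(Y-b)^+\ \le\ 2A\sqrt{t(b)}\ =\ 2\,t(b)\cdot bD(b).\tag{11}$$

Sales at bids below $p_0$ come from types with probability at most $F(p_0)=t_0^{-1/2}$. Each such type yields surplus at most $\mathbb EY\le p_0+2A\sqrt{t_0}\le3A\sqrt{t_0}$. Together they contribute at most $3A$.

Let $\mathcal B$ be the set of bids in $[p_0,1]$ that are optimal for some type and have positive expected sales $x(b)$. If it is empty we are done. Otherwise let $t^*=\sup_{b\in\mathcal B}t(b)$.

Take $b<b'$ in $\mathcal B$, with $b$ optimal for type $\theta$. Then $(b-\theta)x(b)\ge(b'-\theta)x(b')>0$. Since $p/(p-\theta)$ is nonincreasing in $p$, it follows that $b'x(b')\le b\,x(b)$. Also $b\,x(b)\le A/\sqrt{t(b)}$ for every $b\in\mathcal B$. So every bid in $\mathcal B$ has revenue at most $A/\sqrt{t^*}$.

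By (11), a type $\theta$ bidding in $\mathcal B$ yields surplus at most $2A\min\{t(\theta),t^*\}/\sqrt{t^*}$. Finally,
$$\mathbb E\min\{t(\theta),t^*\}=1+\int_1^{t^*}s^{-1/2}\,ds\le2\sqrt{t^*},$$
so these bids contribute at most $4A$. Hence $CS/OPT\le21/\ln t_0$, which tends to zero as $p_0\downarrow0$. □
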